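# A Truncation Proof of Stability for Descriptor Moving Horizon Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving horizon estimation with the Kalman arrival cost is an asymptotically stable observer for detectable, linear, time invariant descriptor systems. This theorem of Al-Matouq and Vincent was derived from the convergence theory of the descriptor Riccati equation. We give a short, self-contained proof that needs no Riccati limit, storage function or infinite horizon cost. The optimal trajectory is cut at one instant and continued with the true trajectory, and comparing the two costs shows that the tail sums of the squared error contract. For positive definite weights, noise free data and a feasible true trajectory, this gives exponential convergence for every horizon length. If the process noise set contains a neighbourhood of the origin, convergence also holds when constraints are retained at arbitrary past times. Run backwards, the argument shows that the coupling between remote states decays exponentially.

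## 1 Introduction

Inequality constraints let an estimator use physical knowledge that a Kalman filter ignores, at the price of an optimization problem that grows with time. Moving horizon estimation (MHE) bounds the problem size by optimizing over the last few states and summarizing older data in an arrival cost. A convenient choice is the arrival cost of the unconstrained problem, which the Kalman recursions supply. Rao, Rawlings and Lee [2] proved that this choice gives a stable observer for state space systems. Al-Matouq and Vincent [1] extended the result to detectable descriptor systems, and built on it a multiple window estimator (MW-MHE) that retains constraints at selected past times.

The proof in [1] rests on a theorem of Nikoukhah, Willsky and Levy [3], by which the descriptor Riccati recursion converges and the limiting filter is stable. Convergence of the Kalman filter is then transferred to the constrained estimator. Most of the work therefore lies in the cited theorem.

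Another line of work argues from the optimization problem itself. It goes back to Hager and Horowitz [4], and its closest members are the Q-function proofs of Allan and Rawlings [5] and of Rawlings, Quah and Müller [6]. These treat full information estimation for nonlinear and for unstabilizable state space systems, respectively. They show that the optimal costs converge as the horizon grows, and use a storage function for detectability to build a Lyapunov-like function. A direct Lyapunov argument for MHE is given in [7], but for a discounted cost and a sufficiently long horizon.

In this note we examine one optimization problem at one time $T$. Completing squares identifies MHE with a full information problem whose old constraints have been removed. Let $d_k$ be the error of its minimizer and $s_m=\sum_{k\ge m}\|d_k\|^2$. Switching to the true trajectory after time $m$ replaces all later costs by a single term of size $O(\|d_m\|^2)$. Detectability bounds errors by costs, so

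$$s_{m+1}\le\kappa\|d_m\|^2=\kappa\,(s_m-s_{m+1}),$$

and $s_m$ decays geometrically. The Kalman filter needs no separate analysis, and problems at different times $T$ are never compared. All tools are elementary, and no result of [1] or [3] is assumed.

The individual devices are known, and our contribution is to show that together they suffice. The switch is a one-step form of the stabilizability comparison in [5]. The displayed inequality is used as in Widman's hole filling argument [8] and in the analysis of receding horizon control [9]. The left inverse that expresses detectability is constructed from minors, following Massey and Sain [10]. Related decay estimates are known for inverses of band matrices [11] and for sensitivities in dynamic optimization [12].

Section 2 sets up the full information problem and the assumptions. Section 3 states the main result, Theorem 2, for detectable systems with positive definite weights and noise free, feasible data. Section 4 treats multiple windows and the coupling between remote states. Section 5 gives an example, which also settles an index convention in [1]. The proofs are in the appendices, and that of Theorem 2 needs only Appendices A and B.

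Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|x\|_P^2=x^\top P^{-1}x$ for $P\succ0$. The estimate of $x_k$ computed at time $T$ is written $\hat x_{k|T}$.

## 2 Full Information Estimation for Descriptor Systems

Consider the model

$$Ex_{k+1}=Ax_k+Bu_k+w_k,\qquad y_{k+1}=Hx_{k+1}+v_k, \tag{1}$$

$$x_k\in\mathbb X,\qquad w_k\in\mathbb W,\qquad v_k\in\mathbb V, \tag{2}$$

where $x_k\in\mathbb R^n$, the matrices $E,A$ may be rectangular, and the three sets are closed. We are given a prior estimate $\bar x_0$ and weights $P_0,Q,R$.

### 2.1 Main Assumptions

**(A1)** The weights $P_0,Q,R$ are symmetric positive definite.

**(A2)** The system is detectable: $\begin{bmatrix}E-zA\\ H\end{bmatrix}$ has full column rank for every complex $z$ with $|z|\le1$.

**(A3)** The data come from a trajectory $x_1^*,x_2^*,\dots$ that satisfies (1) and (2) with zero noise. In particular, $Ex^*_{k+1}=Ax_k^*+Bu_k$ and $y_k=Hx_k^*$ for $k\ge1$.

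All three are assumed in the stability theorem of [1], where (A2) is written in homogeneous coordinates. The stabilizability condition of [1] follows from (A1). Its remaining hypotheses, namely causality, full row rank of $[E\ A]$ and polyhedral constraint sets, are not needed.

### 2.2 The Full Information Cost

A state sequence determines $w_k$ and $v_k$ through (1), so we take the states as the only decision variables. Put $P_0^{(-)}=AP_0A^\top+Q$ and define

$$\ell_k=\|Ex_{k+1}-Ax_k-Bu_k\|_Q^2+\|y_{k+1}-Hx_{k+1}\|_R^2,$$

$$J_T(x_1,\dots,x_T)=\|Ex_1-A\bar x_0-Bu_0\|^2_{P_0^{(-)}}+\|y_1-Hx_1\|_R^2+\sum_{k=1}^{T-1}\ell_k. \tag{3}$$

The full information estimator minimizes $J_T$ subject to (2). As in [1], the error of the prior is measured by

$$\eta=Ex_1^*-A\bar x_0-Bu_0 .$$

**Definition 1** ([1]). An estimator is an *asymptotically stable observer* if, under (A3), two conditions hold:

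1. For each $\epsilon>0$ there are $\delta>0$ and $\tilde T$ such that $\|\eta\|\le\delta$ implies $\|\hat x_{T|T}-x_T^*\|\le\epsilon$ for all $T\ge\tilde T$.
2. $\hat x_{T|T}-x_T^*\to0$ as $T\to\infty$.

## 3 Descriptor Moving Horizon Estimation

Starting from $\hat x_0^{(+)}=\bar x_0$ and $P_0^{(-)}$, the descriptor Kalman recursions for $k\ge1$ are

$$\begin{aligned}
g_k&=A\hat x_{k-1}^{(+)}+Bu_{k-1},\\
P_k^{(+)}&=\big(E^\top(P_{k-1}^{(-)})^{-1}E+H^\top R^{-1}H\big)^{-1},\\
\hat x_k^{(+)}&=P_k^{(+)}\big(E^\top(P_{k-1}^{(-)})^{-1}g_k+H^\top R^{-1}y_k\big),\\
P_k^{(-)}&=AP_k^{(+)}A^\top+Q .
\end{aligned} \tag{4}$$

The inverses exist by (A1) and by (A2) at $z=0$. Define the arrival cost and the smoothing map by

$$Z_k(x)=\|Ex-g_k\|^2_{P_{k-1}^{(-)}}+\|y_k-Hx\|_R^2, \tag{5}$$

$$\hat x_k^{sm}(x)=\hat x_k^{(+)}+\Gamma_kA^\top Q^{-1}(Ex-g_{k+1}),\qquad \Gamma_k=\big((P_k^{(+)})^{-1}+A^\top Q^{-1}A\big)^{-1}.$$

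**Definition 2.** Fix a horizon $N\ge0$. At time $T\ge1$, let $t=\max\{1,T-N\}$. The *moving horizon estimates* $\hat x_{t|T},\dots,\hat x_{T|T}$ solve

$$\min\ Z_t(x_t)+\sum_{k=t}^{T-1}\ell_k\qquad\text{subject to }(x_t,\dots,x_T)\in\Omega_T, \tag{6}$$

where $\Omega_T$ is a closed set containing $(x_t^*,\dots,x_T^*)$.

The estimator of [1] is the case in which $\Omega_T$ imposes (2) for $k=t,\dots,T-1$.

**Remark 1.** The first term of (5) is the prior weighting of [1], and the second accounts for the measurement $y_t$. The displayed costs in [1] skip this one measurement, although the calculations in its appendices include it. Section 5 shows that the theorem is false without it, so we read the omission as an index misprint.

The following identity is the standard reformulation, also used in [1].

**Theorem 1.** *Assume (A1) and (A2). For $1\le t\le T$ there is a constant $C_t$, independent of the decision variables, such that*

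$$J_T=\sum_{k=1}^{t-1}\|x_k-\hat x_k^{sm}(x_{k+1})\|^2_{\Gamma_k}+Z_t(x_t)+\sum_{k=t}^{T-1}\ell_k+C_t. \tag{7}$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *Assume (A1)–(A3). There are $\gamma>0$ and $\rho\in(0,1)$, depending only on $E,A,H,P_0,Q,R$, with the following property. For all $N\ge0$ and $T\ge1$, problem (6) has a minimizer, and every minimizer satisfies*

$$\sum_{k=t}^T\|\hat x_{k|T}-x_k^*\|^2\le4\gamma\,\rho^{\,t-1}\,\|\eta\|^2_{P_0^{(-)}} . \tag{8}$$

*Hence, for each fixed $N$, the estimates converge exponentially to the true states from any prior, and MHE is an asymptotically stable observer.*

*Proof.* See Appendix B. ∎

## 4 Multiple Window Moving Horizon Estimation

### 4.1 Constraints Retained at Past Times

The multiple window approximation of [1] keeps the constraints on the sliding window and on some earlier intervals, and drops the rest. It is therefore a problem of the form

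$$\min\ J_T\qquad\text{subject to (2) for }k\in I_T, \tag{9}$$

with $I_T\subseteq\{1,\dots,T-1\}$. We allow any rule for choosing $I_T$, including rules that depend on earlier estimates. Keeping every index gives the full information estimator.

**Theorem 3.** *Assume (A1)–(A3) and that $0$ is an interior point of $\mathbb W$. Choose $\alpha>0$ such that $\|d\|\le\alpha$ implies $-Ad\in\mathbb W$. With $\gamma,\rho$ as in Theorem 2, put $D=4\gamma\|\eta\|^2_{P_0^{(-)}}$. Then (9) has a minimizer, and every minimizer satisfies*

$$\|\hat x_{T|T}-x_T^*\|^2\le D\,\rho^{\,T-1-D/\alpha^2}.$$

*Hence (9) is an asymptotically stable observer, however the sets $I_T$ are chosen.*

*Proof.* See Appendix C. ∎

**Remark 2.** Theorem 3 concerns the exact solution of (9). The condensed objective used for implementation in [1, Section 4.1] is not analysed here.

### 4.2 Coupling Between Remote States

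In [1], the lifetime of a past window is chosen from the size of $\Gamma_{b+1}^{-1}M_{b,c}$, where

$$M_{b,1}=I,\qquad M_{b,c}=M_{b,c-1}\,\Gamma_{b+c-1}A^\top Q^{-1}E\quad(c\ge2).$$

It is shown there, again from Riccati convergence, that this matrix tends to zero as $b,c\to\infty$. Truncation gives a rate that is uniform in $b$.

**Theorem 4.** *Assume (A1) and (A2). With $\rho$ as in Theorem 2, there is a constant $C$ such that*

$$\|\Gamma_{b+1}^{-1}M_{b,c}\|\le C\rho^{(c-1)/2}\qquad\text{for all } b\ge0,\ c\ge1.$$

*Proof.* See Appendix C. ∎

## 5 Example

Let a scalar state be driven by an unknown input that is measured. Appending the input to the state gives

$$E=[1\ \ 0],\qquad A=[\tfrac12\ \ 1],\qquad H=[0\ \ 1],\qquad B=0.$$

Take $Q=R=1$ and $P_0=I$. The matrix in (A2) has determinant $1-z/2$, so Theorem 2 applies under (A3). The construction in Appendix B gives $\rho\approx0.995$. The error of the filter (4) is $(2^{1-k}\eta,0)$, so this rate is conservative.

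Now delete the term $\|y_t-Hx_t\|_R^2$ from (6). Let the true trajectory and the prior be zero, impose no constraints, and take $N\ge1$. For any real $a$, the window

$$x_t=(0,a),\qquad x_{t+j}=(2^{1-j}a,\,0),\quad j=1,\dots,N,$$

has zero cost. Thus $(2^{1-N}a,0)$ is an optimal estimate at every $T>N$, and optimal estimates need not converge to the true state. This justifies Remark 1.

## 6 Conclusion

For detectable descriptor systems with positive definite weights, nominal stability of MHE follows from one coercivity inequality and one comparison trajectory. The same two steps cover constraints retained at arbitrary times, when $0$ is interior to $\mathbb W$, and the decay of coupling between remote states. The comparison uses $Q\succ0$, which makes a jump to the true trajectory affordable in one step. Singular process weights and noisy data are not treated here.

## Appendix A. Arrival Cost Calculation

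By (4), the quadratic $Z_k$ has Hessian $2(P_k^{(+)})^{-1}$ and minimizer $\hat x_k^{(+)}$. Hence $Z_k(x_k)=\|\xi\|^2_{P_k^{(+)}}+\text{const}$, where $\xi=x_k-\hat x_k^{(+)}$.

Put $h=Ex_{k+1}-g_{k+1}$, so that $Ex_{k+1}-Ax_k-Bu_k=h-A\xi$. Completing the square in $\xi$ gives

$$\|\xi\|^2_{P_k^{(+)}}+\|h-A\xi\|_Q^2=\|\xi-\Gamma_kA^\top Q^{-1}h\|^2_{\Gamma_k}+h^\top\big(Q^{-1}-Q^{-1}A\Gamma_kA^\top Q^{-1}\big)h .$$

By the matrix inversion lemma, the matrix in the last term is $(P_k^{(-)})^{-1}$. Adding $\|y_{k+1}-Hx_{k+1}\|_R^2$ to both sides yields

$$Z_k(x_k)+\ell_k=\|x_k-\hat x_k^{sm}(x_{k+1})\|^2_{\Gamma_k}+Z_{k+1}(x_{k+1})+\text{const}.$$

Since $J_T=Z_1(x_1)+\sum_{k=1}^{T-1}\ell_k$, applying this for $k=1,\dots,t-1$ proves (7). ∎

## Appendix B. Proof of Theorem 2

Put

$$G=\begin{bmatrix}Q^{-1/2}E\\R^{-1/2}H\end{bmatrix},\qquad F=\begin{bmatrix}Q^{-1/2}A\\0\end{bmatrix}.$$

For a sequence $d=(d_1,\dots,d_T)$, write $r_k=Gd_{k+1}-Fd_k$. The quadratic part of $J_T$ is

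$$J_T^0(d)=\|Ed_1\|^2_{P_0^{(-)}}+\|Hd_1\|_R^2+\sum_{k=1}^{T-1}\|r_k\|^2. \tag{B.1}$$

Under (A3), $J_T(x^*+d)$ is the same expression with $Ed_1+\eta$ in place of $Ed_1$.

**Lemma 1.** *Under (A1) and (A2) there is $\gamma>0$ such that $\sum_{k=1}^T\|d_k\|^2\le\gamma J_T^0(d)$ for all $T$ and $d$.*

*Proof.* Let $S_i(G-zF)$ run over the $n\times n$ submatrices of $G-zF$, where $S_i$ selects rows, and let $p_i(z)$ be their determinants. By (A2), the $p_i$ have no common zero in $|z|\le1$. So their greatest common divisor $p=\sum_i a_ip_i$, with polynomial coefficients $a_i$, has no zero there. By Cramer's rule,

$$U(z)=\frac1{p(z)}\sum_i a_i(z)\operatorname{adj}\big(S_i(G-zF)\big)S_i$$

is a left inverse of $G-zF$. It is rational with no pole in $|z|\le1$, so its Taylor coefficients $U_j$ satisfy $K=\sum_j\|U_j\|<\infty$.

With $r_0=Gd_1$ we have

$$(G-zF)\sum_{k=0}^{T-1}d_{k+1}z^k=\sum_{k=0}^{T-1}r_kz^k-z^TFd_T .$$

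Multiplying by $U(z)$ and comparing coefficients gives $d_{k+1}=\sum_{j=0}^kU_jr_{k-j}$ for $0\le k<T$. The triangle inequality in $\ell^2$ then gives

$$\sum_{k=1}^T\|d_k\|^2\le K^2\sum_{k=0}^{T-1}\|r_k\|^2 .$$

Choose $\lambda\ge1$ with $P_0^{(-)}\preceq\lambda Q$. The last sum is at most $\lambda J_T^0(d)$, so $\gamma=\lambda K^2$ works. ∎

Set $\kappa=4\gamma(\|F\|^2+\|G\|^2)$ and $\rho=\kappa/(1+\kappa)$.

**Proof of Theorem 2.** The first sum in (7) is nonnegative, and it vanishes when $x_k=\hat x_k^{sm}(x_{k+1})$ for $k=t-1,\dots,1$. So the minimizers of (6) are exactly the final segments of the minimizers of $J_T$ subject to $(x_t,\dots,x_T)\in\Omega_T$. The latter exist, because $J_T^0$ is positive definite and the feasible set is closed and contains $x^*$. Let $x^*+d$ be one of them, and put $s_m=\sum_{k=m}^T\|d_k\|^2$.

*Step 1: compare with the true trajectory.* Optimality gives $J_T(x^*+d)\le J_T(x^*)=\|\eta\|^2_{P_0^{(-)}}$. By Lemma 1,

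$$s_1\le\gamma J_T^0(d)\le\gamma\Big(2J_T(x^*+d)+2\|\eta\|^2_{P_0^{(-)}}\Big)\le4\gamma\|\eta\|^2_{P_0^{(-)}}. \tag{B.2}$$

*Step 2: compare with a truncated trajectory.* For $1\le m<t$, the trajectory

$$x^*+(d_1,\dots,d_m,0,\dots,0) \tag{B.3}$$

is feasible, since it agrees with $x^*$ on the window. The truncation replaces $r_m$ by $-Fd_m$ and every later $r_k$ by zero, and leaves the other cost terms unchanged. Optimality therefore gives

$$\sum_{k=m}^{T-1}\|r_k\|^2\le\|Fd_m\|^2 .$$

Now apply Lemma 1 to the discarded part $(0,\dots,0,d_{m+1},\dots,d_T)$:

$$s_{m+1}\le\gamma\Big(\|r_m+Fd_m\|^2+\sum_{k=m+1}^{T-1}\|r_k\|^2\Big)\le4\gamma\|Fd_m\|^2\le\kappa\,(s_m-s_{m+1}).$$

Rearranging,

$$s_{m+1}\le\rho\,s_m. \tag{B.4}$$

Thus $s_t\le\rho^{t-1}s_1$, which with (B.2) is (8). Since $t-1\ge\max\{0,T-N-1\}$, both conditions of Definition 1 follow, with $\tilde T=1$. ∎

## Appendix C. Proofs of Theorems 3 and 4

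**Proof of Theorem 3.** A minimizer exists as in Appendix B. Write it as $x^*+d$ and define $s_m$ as there. Step 1 uses only the feasibility of $x^*$, so $s_1\le D$. Step 2 gives (B.4) for each $m<T$ at which (B.3) is feasible.

For $k<m$, the trajectory (B.3) has the same $x_k,w_k,v_k$ as the minimizer, and for $k>m$ it has the true ones. At $k=m$ it has the minimizer's state, $v_m=0$ and $w_m=-Ad_m$. It is therefore feasible whenever $\|d_m\|\le\alpha$.

Since $s_1\le D$, this condition fails for at most $D/\alpha^2$ indices $m$, and at those we still have $s_{m+1}\le s_m$. Hence $\|d_T\|^2=s_T\le D\rho^{T-1-D/\alpha^2}$. This bound tends to zero as $T\to\infty$, and also uniformly in $T$ as $\eta\to0$. ∎

**Proof of Theorem 4.** The matrices $\Gamma_k$ do not depend on the data, so take $\bar x_0$ and all $u_k,y_k$ to be zero. Then $J_m=J_m^0$ and $\hat x_k^{sm}(x)=\Gamma_kA^\top Q^{-1}Ex$.

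Choose $d_{b+c}$ arbitrarily and set $d_k=\hat x_k^{sm}(d_{k+1})$ for $k=b+c-1,\dots,1$, so that $d_{b+1}=M_{b,c}d_{b+c}$. For each $m\le b+c$, identity (7) with $t=T=m$ shows that $d_1,\dots,d_{m-1}$ minimize $J_m^0$ for the given $d_m$.

Put $\sigma_m=\sum_{k=1}^m\|d_k\|^2$ and $\sigma_0=0$. Lemma 1 and comparison with $(0,\dots,0,d_m)$ give

$$\sigma_m\le\gamma J_m^0(d_1,\dots,d_m)\le\gamma\|Gd_m\|^2\le\kappa\|d_m\|^2=\kappa(\sigma_m-\sigma_{m-1}),$$

where the case $m=1$ uses $P_0^{(-)}\succeq Q$. As $\sigma_{m-1}\le\sigma_m$, it follows that $\sigma_{m-1}\le\rho\sigma_m$. Therefore

$$\|M_{b,c}d_{b+c}\|^2\le\sigma_{b+1}\le\rho^{c-1}\sigma_{b+c}\le\kappa\rho^{c-1}\|d_{b+c}\|^2 .$$

Finally, $P_b^{(-)}\succeq Q$ implies $\Gamma_{b+1}^{-1}\preceq G^\top G+F^\top F$. The theorem follows with $C=(\|F\|^2+\|G\|^2)\sqrt\kappa$. ∎
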